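\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newenvironment{pf}{\noindent{\bf Proof:} }{\hfill$\square$\medskip}
\begin{document}

\begin{center}
{\large\bf A sharp sampling threshold for stable and robust polynomial regression,\\ attained in polynomial time.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- A polynomial in a fixed number of variables, taken from a space of dimension $D$, is observed at $n$ random points. Each response is accurate up to $\sigma$ with probability $p$, is chosen by an adversary with probability $q$, and is otherwise a gross error with an unknown bounded density. The accurate responses may be a small minority. For the Chebyshev design, we prove that stable recovery has the sharp threshold $(p-q)n=D$. Above it, an estimator computed from polynomially many linear programs has pointwise error of order $\sigma$, with a tail of optimal shape. In two or more variables, its $L_2$-risk is of order $\sigma^2$, up to a polynomially small remainder. Below it, every estimator makes an error of the order of the signal, even when $\sigma=0$. In particular, random gross errors at unknown positions cost, to first order, no more samples than missing data. For other designs, including the Beta laws, the same threshold holds locally and determines where the regression function can be recovered. The estimator replaces the global search of RANSAC by small consensus searches at several scales.

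\section{Introduction}

We study the regression model
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
on $I=[-1,1]^d$, when many of the $\varepsilon_i$ are gross errors. Let $\nu$ be the Chebyshev (product arcsine) probability measure on $I$. The $X_i$ are i.i.d.\ with density $w$ with respect to $\nu$. Independently of the design and of each other, the observations receive hidden labels of three kinds.
\begin{itemize}
\item With probability $p>0$, the observation is an \emph{inlier}, and $|\varepsilon_i|\le\sigma$.
\item With probability $q\le p$, it is \emph{malicious}, and $Y_i$ is arbitrary.
\item With probability $1-p-q$, it is \emph{diffuse}. Given the design and the labels, the diffuse responses are independent and have densities bounded by $B$. These densities are unknown and may depend on $i$, on $f$ and on the design. We put $B=0$ if $p+q=1$.
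\end{itemize}
The malicious responses and the inlier errors may be chosen by an adversary who sees everything else. No centering or symmetry is assumed.

Fix a compact convex set $\Omega\subset[-1,1]^d$ with non-empty interior, invariant under changes of sign of the coordinates, and let
$$\HH_N=\mbox{Span}\{x^k:\ k\in N\Omega\cap\mathbb N_0^d\},\qquad D=\dim\HH_N .$$
This covers the spaces of total degree $N$ and of degree $N$ in each variable. The same space is spanned by the tensor Jacobi polynomials with indices in $N\Omega$. We assume that $f\in\HH_N$ and $\|f\|_\infty\le M$. General regression functions and unbounded noise reduce to this case, see Remark~\ref{rem:general}.\\

Without outliers, the stability of polynomial least squares at random points has been studied in \cite{CDL,XZ}, among other works. Ben Saber and Karoui \cite{BK} analyze the Jacobi least squares estimator under Beta designs. To make it robust, they place it inside the RANSAC procedure of \cite{FB}, which fits random subsamples until one of the fits agrees with much of the data. This step is supported in \cite{BK} by experiments, and the multivariate case is only outlined there. A subsample that determines the polynomial consists of inliers with probability at most $p^D$, so the wait for a clean subsample is exponentially long. This leaves a basic question: \emph{how much data does an estimator need in order to be both stable and robust, and can that limit be reached efficiently?}

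The closest results concern the case $p+q=1$, $q<1/2$. Following \cite{AK,GZ}, Kane, Karmalkar and Price \cite{KKP} for $d=1$, and Arora, Bhattacharyya, Boban, Guruswami and Kelman \cite{ABBGK} for fixed $d$, obtained a uniform error $(2+\epsilon)\sigma$ from $O(D\log D)$ Chebyshev samples. The logarithm is needed for a uniform error $O(\sigma)$. Their estimators take medians in cells on which the polynomial is nearly constant. They therefore need many samples per degree of freedom, and a majority of inliers.

A majority of non-adaptive outliers has been treated in linear regression, see \cite{dNS}. For the Gaussian design, the efficient methods discussed in \cite{DGKLP} use of order $D/p^2$ samples, although $D/p$ suffice in the noiseless case, and that paper gives evidence that the factor $p^{-2}$ is a computational barrier. Its design and its contamination model differ from ours. In coding theory, the Berlekamp--Welch algorithm reaches the threshold $(1-2q)n=D$ for $d=1$, and list decoding reaches $p^2n=D$ \cite{GS}. Recently, the threshold $pn=D$ has been reached over prime fields \cite{BCPZZ,Jer}. These algebraic methods rely on exact agreement. Noise-tolerant decoders are known for real codes whose matrices are designed for the purpose \cite{CR,BKZZ}. To our knowledge, no efficient and noise-stable polynomial regression estimator was known to reach the exact threshold in the presence of a positive fraction of outliers, even for $d=1$.\\

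Our answer is in terms of the local oversampling ratio
$$\lambda(x)=\frac{n\,w(x)}{D}.$$
Stable recovery is possible where $(p-q)\lambda>1$ (Theorem~\ref{upper}) and impossible where $(p-q)\lambda<1$ (Theorem~\ref{lower}). For example, let $w=1$ and fix $p,q,BM$ and $\epsilon>0$. If $(p-q)n\ge(1+\epsilon)D$, then $D^{C}\lceil\log(M/\sigma)\rceil$ linear programs produce an estimator $\widehat f$ with
$$\PP\big(|\widehat f(x)-f(x)|>y\sigma\big)\le e^{-c(\log y)^d}+D^{-1}\qquad(x\in I,\ y\ge C).$$
For $d\ge2$, it also satisfies $\E\|\widehat f-f\|^2_{L^2(\nu)}\le C\sigma^2+M^2/D$, and $\|\widehat f-f\|_\infty\le D^{o(1)}\sigma$ with high probability. The exponent $(\log y)^d$ is optimal. If $(p-q)n\le(1-\epsilon)D$, the worst case $L_2$-risk of every estimator is at least $cM^2$, even for $\sigma=0$.

The proof rests on one observation. Suppose that a polynomial $h$ agrees with slightly more non-malicious data in a small cube than it has degrees of freedom there. Then $h-f$ is exponentially small on a fixed proportion of that cube. This proportion is too small to be useful at a single scale. However, each scale contributes equally to a logarithmic integral, so a bounded number of scales controls $h-f$ at a point. This gives a contraction, which we iterate. Iterative refinement of a robust fit is also used in \cite{KKP,ABBGK}.\\

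Section 2 contains four deterministic lemmas. Section 3 constructs and analyzes the estimator, and Section 4 proves the matching lower bounds. Section 5 applies the results to Beta designs, to a vanishing fraction of inliers and to analytic functions. Our constants grow very fast with $d$ and $1/\epsilon$, and we make no claim about practical performance.

\section{Mathematical preliminaries}

We write $|t|$ for the maximum norm of a vector, $|t|_2$ for its Euclidean norm, and $|E|$ for the Lebesgue measure of a set. We use the angular variables
$$x_j=\cos(t_j/N),\qquad t\in J=[0,\pi N]^d,$$
and keep the same letter for a function or a set in both variables. The measure $\nu$ becomes the uniform law on $J$. An element of $\HH_N$ becomes a real exponential sum on $\R^d$ with frequencies in $\Omega$, which is even and $2\pi N$-periodic in each variable. Counting lattice points gives
\begin{equation}\label{density}
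\frac{D}{(\pi N)^d}\longrightarrow\varrho:=\frac{|\Omega|}{(2\pi)^d}\le\frac1\pi\qquad(N\to\infty).
\end{equation}

We shall use the Poisson inequality for bounded analytic functions in a half-plane \cite[Chapter II]{Gar}. If $F(z)=\sum_j c_je^{i\mu_jz}$ is a finite sum with real frequencies $\mu_j\ge\mu$, then for $y>0$,
\begin{equation}\label{poisson}
\log|F(x+iy)|\le-\mu y+\frac y\pi\int_\R\frac{\log|F(v)|}{(v-x)^2+y^2}\,dv .
\end{equation}
The subadditivity of the square root gives
\begin{equation}\label{root}
\frac y\pi\int_\R\frac{\sqrt{|v|}}{(v-x)^2+y^2}\,dv\le\sqrt{|x|}+\sqrt{2y}.
\end{equation}

Let $a=\pi/(700d)$ and $G=J\cap a\mathbb Z^d$. This grid has $O(D)$ points. For $t\in J$ and a function $u$ defined on $G$, put
$$\|u\|_t=\max_{s\in G}|u(s)|\,e^{-\sqrt{|s-t|}} .$$
Note that $\|u\|_t\le e^{\sqrt{|s-t|}}\|u\|_s$. We call $u\in\HH_N$ \emph{normalized at $t$} if $|u(s)|\le e^{\sqrt{|s-t|}}$ for all $s\in\R^d$.

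\begin{lemma}\label{grid}
For $u\in\HH_N$, $t\in J$ and $s\in\R^d$, we have $|u(s)|\le2\|u\|_t\,e^{\sqrt{|s-t|}}$.
\end{lemma}

\begin{pf}
Let $W=\sup_{s\in\R^d}|u(s)|e^{-\sqrt{|s-t|}}$. Folding $\R^d$ onto $J$ by reflections preserves $u$ and does not increase the distance to $t$. Hence the supremum is attained in $J$. Apply \eqref{poisson} and \eqref{root} in the $j$-th variable, in both half-planes, and then Cauchy's estimate on a circle of radius one. This gives $|\partial_ju(s)|\le e^4We^{\sqrt{|s-t|}}$. Comparing a maximum point with a nearest grid point, we get
$$W\le e^{\sqrt a}\big(\|u\|_t+dae^4W\big)\le1.07\,\|u\|_t+0.27\,W .$$
Thus $W\le2\|u\|_t$.
\end{pf}

The next lemma is a version of Landau's count of degrees of freedom \cite{Lan}, with an exponentially small error.

\begin{lemma}\label{local}
Let $0<\eta<1$. There are $b\in(0,1)$, $C$ and $\ell_1$, depending only on $d,\Omega,\eta$, with the following property. For every cube $Q$ of side $\ell\ge\ell_1$, there are an integer $r\le(\varrho+\eta)\ell^d$, a continuous map $\phi:Q\to[-1,1]^r$ and a linear map $\pmb c_Q:\HH_N\to\R^r$ such that
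$$|\pmb c_Q(u)|_2\le e^{C\sqrt\ell},\qquad\sup_{s\in Q}|u(s)-\pmb c_Q(u)\cdot\phi(s)|\le e^{-b\ell},$$
whenever $u$ is normalized at a point within distance $2\ell$ of the center of $Q$.
\end{lemma}

\begin{pf}
Translate the center to the origin. Then $|u(s)|\le e^{\sqrt{2\ell}+\sqrt{|s|}}$, and the frequencies of $u$ still lie in $\Omega$. For a small $\kappa\in(0,1/2)$, let $P=(1+2\kappa)\ell$, and let $\Xi$ be the set of points of $(2\pi/P)\mathbb Z^d$ within Euclidean distance $\kappa$ of $\Omega$. Fix $\kappa$ so that $r=\#\Xi\le(\varrho+\eta)\ell^d$ for all large $\ell$.

Let $\chi$ be the convolution of the indicator of $\{|s|\le(\frac12+\kappa)\ell\}$ with the centered Gaussian density of covariance $\ell\,\mathrm{Id}$. It is entire, and
$$|\chi(s+iy)|\le e^{|y|_2^2/(2\ell)}\chi(s),\qquad\int_{\R^d}\chi(s)e^{\sqrt{2\ell}+\sqrt{|s|}}\,ds\le e^{C\sqrt\ell}.$$
For $s\in Q$ and $k\in\mathbb Z^d\setminus\{0\}$, the Gaussian tail bound gives
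$$0\le1-\chi(s)\le2d\,e^{-\kappa^2\ell/2},\qquad\chi(s+Pk)\le e^{-\kappa^2\ell|k|^2/2}.$$
So for large $\ell$, the periodic function $v=\sum_k(\chi u)(\cdot+Pk)$ differs from $u$ by at most $e^{-\kappa^2\ell/3}$ on $Q$. Its Fourier coefficients are
$$\widehat v(\xi)=P^{-d}\int_{\R^d}\chi(s)u(s)e^{-i\xi\cdot s}\,ds,\qquad\xi\in(2\pi/P)\mathbb Z^d,$$
and they are bounded by $e^{C\sqrt\ell}$.

Let $\xi$ be at Euclidean distance $\delta>\kappa$ from $\Omega$. By convexity, some Euclidean unit vector $\theta$ satisfies $(\omega-\xi)\cdot\theta\ge\delta$ for all $\omega\in\Omega$. Shift the integral from $s$ to $s+i\delta\ell\theta$. Apply \eqref{poisson} and \eqref{root}, with $\mu=\delta$, to $z\mapsto u(s+z\theta)e^{-i\xi\cdot(s+z\theta)}$. We obtain
$$|\widehat v(\xi)|\le\exp\big(-\delta^2\ell/2+\sqrt{2\delta\ell}+C\sqrt\ell\big).$$
Hence $\sum_{\xi\notin\Xi}|\widehat v(\xi)|\le e^{-\kappa^2\ell/3}$ for large $\ell$. Since $\Xi=-\Xi$ and $v$ is real, the Fourier sum over $\Xi$ is a real combination of $r$ functions of the form $1$, $\cos(\xi\cdot s)$, $\sin(\xi\cdot s)$. Take these functions for $\phi$, their coefficients for $\pmb c_Q(u)$, and $b=\kappa^2/4$.
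\end{pf}

Keep this notation and put $\tau=e^{-b\ell}$. For a finite list $S=(s_1,\dots,s_m)$ of points of $Q$, define
$$V_S=\tau^2\,\mathrm{Id}+\sum_{j=1}^m\phi(s_j)\phi(s_j)',\qquad Z(S)=\big\{s\in Q:\ \phi(s)'V_S^{-1}\phi(s)\le\tau^{-2(1-\eta)}\big\},$$
where the prime denotes transposition. The set $Z(S)$ grows when points are added to $S$. We call $s_i$ \emph{predicted} if $s_i\in Z(s_1,\dots,s_{i-1})$. Part (i) below is the determinant argument known as the elliptical potential lemma, see \cite{APS}.

\begin{lemma}\label{predict}
Let $\eta\le1/50$, let $\ell$ be large in terms of $d,\Omega,\eta$, and let $m\le\ell^d$.
\begin{enumerate}
\item[(i)] At most $(\varrho+2\eta)\ell^d$ points of $S$ are not predicted.
\item[(ii)] Let $s\in Z(S)$ and $a_j=\phi(s_j)'V_S^{-1}\phi(s)$. If $u$ is as in Lemma~\ref{local} and the numbers $e_j$ satisfy $|u(s_j)-e_j|\le\tau$, then
$$\Big|u(s)-\sum_{j=1}^ma_je_j\Big|\le\tfrac12\tau^{\eta/2}.$$
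\end{enumerate}
\end{lemma}

\begin{pf}
Adding a point $s$ multiplies $\det V_S$ by $1+\phi(s)'V_S^{-1}\phi(s)$. The determinant starts at $\tau^{2r}$ and ends below $(\mathrm{tr}\,V_S/r)^r\le(2\ell^d)^r$. If $k$ points are not predicted, then $\tau^{-2(1-\eta)k}\le(2\ell^d\tau^{-2})^r$. So $k\le(1+o(1))r/(1-\eta)$ as $\ell\to\infty$. This proves (i), because $(\varrho+\eta)/(1-\eta)<\varrho+2\eta$.

For (ii), put $\psi=V_S^{-1}\phi(s)$. Then
$$\phi(s)=\sum_ja_j\phi(s_j)+\tau^2\psi,\qquad\sum_ja_j^2+\tau^2|\psi|_2^2=\phi(s)'V_S^{-1}\phi(s)\le\tau^{2\eta-2}.$$
Thus $\tau\sum_j|a_j|\le\sqrt m\,\tau^\eta$ and $|\tau^2\psi|_2\le\tau^\eta$. Take the inner product of the first identity with $\pmb c_Q(u)$. By Lemma~\ref{local}, the quantity in (ii) is at most $\tau+(2\sqrt m+e^{C\sqrt\ell})\tau^\eta$, which is below $\frac12\tau^{\eta/2}$ for large $\ell$.
\end{pf}

For $t\in J$, let $\iota_j=1$ if $t_j\le\pi N/2$ and $\iota_j=-1$ otherwise. Define
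$$Q(t,\ell)=\prod_{j=1}^d\big(t_j+\iota_j[\ell,2\ell)\big).$$
This cube lies in $J$ if $4\ell\le\pi N$. The last lemma quantifies the classical fact that a nonzero bounded function of exponential type has a convergent logarithmic integral \cite{Koo}.

\begin{lemma}\label{spread}
For $b',\gamma\in(0,1)$, there is an integer $K=K(d,b',\gamma)$ with the following property. Let $\ell\ge1$ and $\ell_k=2^k\ell$, and let $u\in\HH_N$ be normalized at $t$. Suppose that for each $0\le k\le K$, we have $|u|\le e^{-b'\ell_k}$ on a set $E_k\subset Q(t,\ell_k)$ with $|E_k|\ge\gamma\ell_k^d$. Then $|u(t)|\le e^{-4}$.
\end{lemma}

\begin{pf}
After a translation and reflections, we may take $t=0$ and all $\iota_j=1$. Write the points of the positive orthant as $v\omega$, with $v>0$ and $|\omega|=1$. The volume element is $v^{d-1}dv\,d\omega$, where $d\omega$ has total mass $d$. Put
$$E_k(\omega)=\{v:\ v\omega\in E_k\}\subset[\ell_k,2\ell_k),\qquad H(\omega)=\sum_{k=0}^K\frac{|E_k(\omega)|}{\ell_k}.$$
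Then $\int H\,d\omega\ge(K+1)\gamma2^{1-d}$. If $K$ is large enough, some $\omega$ therefore satisfies $b'H(\omega)\ge9\pi(d+11)$.

The function $F(z)=u(z\omega)$ has frequencies in $[-d,d]$. The sets $E_k(\omega)$ are disjoint, so on the real line
$$\log|F(v)|\le\sqrt{|v|}-\sum_kb'\ell_k\mathbf 1_{E_k(\omega)}(v).$$
Let $z=x+iy$ lie on the circle of radius $\ell$ about $0$. For $v\in E_k(\omega)$ we have $|v-z|\le3\ell_k$. By \eqref{poisson} and \eqref{root}, in either half-plane,
$$\log|F(z)|\le d|y|+3\sqrt\ell-\frac{b'H(\omega)}{9\pi}|y|\le3\ell-11|y| .$$
The mean of $|y|$ on the circle is $2\ell/\pi$. Since $\log|F|$ is subharmonic, $\log|F(0)|\le(3-22/\pi)\ell\le-4$.
\end{pf}

\section{Local consensus based scheme for a stable and robust estimator}

Fix $0<\epsilon<1$ and $A\ge1$. The sampling condition at a point $x$ is
\begin{equation}\label{H}
(p-q)\lambda(x)\ge1+\epsilon,\qquad p\lambda(x)\le A .
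\end{equation}
In this section, $C$, $C_0$ and $c$ are positive constants that depend only on $d,\Omega,\epsilon,A$, and $N$ is large in terms of the same quantities. We assume $0<\sigma<M$. For exact inliers, any such $\sigma$ may be used. Set
$$R=\frac{2+BM}{p},\qquad T=\Big\lceil\log\frac M\sigma\Big\rceil,\qquad\eta=\frac{\epsilon\varrho}{16A}<\frac1{50}.$$
Take $b$ from Lemma~\ref{local} and put $b'=b\eta/2$. Define $\gamma$ by $9^A(A\gamma/\varrho)^\eta=e^{-1}$, and take $K$ from Lemma~\ref{spread}. Finally, let
$$\mathcal B=\{h\in\HH_N:\ |h|\le M\mbox{ on }G\}.$$

For a cube $Q\subset J$ of side $\ell$ that contains $n_Q$ design points, put
$$k_Q=\begin{cases}\lceil(1-\eta)p\,n_Q\rceil&\mbox{if }p\,n_Q\le2A\ell^d,\\0&\mbox{otherwise.}\end{cases}$$
The second case only serves to bound the running time. We say that $h$ \emph{has consensus in $Q$} if $|Y_i-h(X_i)|\le\sigma$ for at least $k_Q$ design points of $Q$. The pair $(t,\ell)$ is called \emph{good} if the following two properties hold.
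\begin{enumerate}
\item[(G1)] The function $f$ has consensus in $Q(t,\ell)$.
\item[(G2)] If $h\in\mathcal B$ has consensus in $Q(t,\ell)$ and $\|h-f\|_t\ge\sigma e^\ell$, then $|h-f|\le2\|h-f\|_t\,e^{-b'\ell}$ on a subset of $Q(t,\ell)$ of measure at least $\gamma\ell^d$.
\end{enumerate}
The randomness of the data enters only through the next proposition.

\begin{proposition}\label{good}
Let $\ell\ge C_0\log R$, with $C_0$ large enough. Suppose that $Q=Q(t,\ell)\subset J$ and that \eqref{H} holds on $Q$. Then, outside an event of probability at most $Ce^{-c\ell^d}$, the pair $(t,\ell)$ is good for every choice of the adversary.
\end{proposition}

\begin{pf}
Let $t_i$ be the angular position of $X_i$, and let $\Lambda=\lambda D/(\pi N)^d$ be the intensity of these points. By \eqref{density} and \eqref{H}, we have $(p-q)\Lambda\ge(1+\epsilon/2)\varrho$ and $p\Lambda\le A$ on $Q$. In particular, $\mu=\E n_Q$ satisfies $\varrho\ell^d\le p\mu\le A\ell^d$.

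\emph{Step 1: counts.} By Bernstein's inequality, the following hold outside an event of probability $Ce^{-c\ell^d}$:
\begin{itemize}
\item $n_Q$ is within $\eta\mu/2$ of $\mu$;
\item the number of inliers in $Q$ is within $\eta p\mu/2$ of $p\mu$;
\item $Q$ contains at most $(q+\eta p)\mu$ malicious points.
\end{itemize}
We assume these from now on. Then $p\,n_Q\le2A\ell^d$, and (G1) holds because $(1-\eta)(1+\eta/2)\le1-\eta/2$. Also $k_Q\ge(1-2\eta)p\mu$. So any $k_Q$ points of $Q$ include at least
$$(p-q)\mu-3\eta p\mu\ge(\varrho+\epsilon\varrho/2-3\eta A)\ell^d\ge(\varrho+5\eta)\ell^d$$
non-malicious points. Put $m=\lceil(\varrho+5\eta)\ell^d\rceil\le\ell^d$ and $j=\lceil\eta\ell^d\rceil$.

We always order a set of non-malicious points as follows: first the inliers, by increasing index, and then the diffuse points, by increasing index. The word ``predicted'' refers to this order.

\emph{Step 2: predicted inliers.} We claim that, outside an event of probability $e^{-\ell^d}$,
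\begin{equation}\label{claim1}
\mbox{every set $S$ of inliers in $Q$ with at least $j$ predicted points has }|Z(S)|\ge\gamma\ell^d .
\end{equation}
Condition on the labels and on the set of indices that fall in $Q$. The corresponding positions are independent, with density $\Lambda/\mu\le A/(\varrho\ell^d)$. Fix sets of inlier indices $S'\subset S$ with $\#S'=j$. Suppose that $|Z(S)|<\gamma\ell^d$ and that all points of $S'$ are predicted in $S$. Then each of them falls in a set that is determined by its predecessors and has measure less than $\gamma\ell^d$. Revealing the points in order, we see that this has probability at most $(A\gamma/\varrho)^j$. There are at most $3^{2A\ell^d}$ pairs $(S,S')$, so \eqref{claim1} follows from the choice of $\gamma$.

\emph{Step 3: predicted diffuse points.} Put $e_i=0$ for inliers and $e_i=Y_i-f(X_i)$ for diffuse points. Let $S$ be a set of $m$ non-malicious points in $Q$. Call a predicted diffuse point $i$ of $S$ a \emph{coincidence} if
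\begin{equation}\label{coincidence}
\Big|e_i-\sum_{k\ \mathrm{before}\ i}a_ke_k\Big|\le4M\tau^{\eta/2}.
\end{equation}
Here the $a_k$ are the coefficients of Lemma~\ref{predict}(ii) for the point $t_i$ and the list of its predecessors in $S$. We claim that, outside an event of probability $e^{-\ell^d}$,
\begin{equation}\label{claim2}
\mbox{every such set $S$ has fewer than $j$ coincidences.}
\end{equation}
Condition on the design and the labels. For a fixed $S$, this determines the predicted points and the coefficients. Given the earlier $e_k$, the event \eqref{coincidence} has probability at most $8BM\tau^{\eta/2}$. The number of choices of $S$ and of $j$ of its points is at most $2^m\binom{n_Q}m\le(2en_Q/m)^m$. So \eqref{claim2} fails with probability at most
$$\Big(\frac{4eA}{p\varrho}\Big)^{\ell^d}\big(8BMe^{-b'\ell}\big)^{j}.$$
This is at most $e^{-\ell^d}$ when $\ell\ge C_0\log R$.

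\emph{Step 4: proof of (G2).} Assume \eqref{claim1} and \eqref{claim2}. Neither statement involves a candidate polynomial or the choices of the adversary. Let $h$ be as in (G2), and put $u=h-f$ and $W=2\|u\|_t\le4M$. By Lemma~\ref{grid}, $u/W$ is normalized at $t$. By Step 1, there is a set $S$ of $m$ non-malicious points of $Q$ at which $|Y_i-h(X_i)|\le\sigma$. At these points,
$$|u(t_i)-e_i|\le2\sigma\le We^{-\ell}\le W\tau .$$
Lemma~\ref{predict}(ii), applied to $u/W$, shows that the left side of \eqref{coincidence} is at most $W(\tau+\frac12\tau^{\eta/2})$ at each predicted point. Hence every predicted diffuse point of $S$ is a coincidence, and there are fewer than $\eta\ell^d$ of them.

By Lemma~\ref{predict}(i), $S$ has at least $3\eta\ell^d$ predicted points. At least $j$ of them are therefore inliers. Since the inliers come first, these points are also predicted in the set $S_0$ of inliers of $S$. By \eqref{claim1}, $|Z(S_0)|\ge\gamma\ell^d$. Since $e_i=0$ on $S_0$, Lemma~\ref{predict}(ii) gives $|u|\le W\tau^{\eta/2}=We^{-b'\ell}$ on $Z(S_0)$.
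\end{pf}

Combining several scales gives a sampling inequality that tolerates outliers.

\begin{proposition}\label{ineq}
Let $t\in G$ and $\ell\ge1$. Suppose that for each $0\le k\le K$, the pair $(t,2^k\ell)$ is good and $h\in\mathcal B$ has consensus in $Q(t,2^k\ell)$. Then
$$|h(t)-f(t)|\le\tfrac1{20}\|h-f\|_t+\sigma e^{2^K\ell}.$$
\end{proposition}

\begin{pf}
Put $u=h-f$. If $\|u\|_t\le\sigma e^{2^K\ell}$, use $|u(t)|\le\|u\|_t$. Otherwise (G2) applies at all $K+1$ scales. Lemmas~\ref{grid} and \ref{spread} then give $|u(t)|\le2e^{-4}\|u\|_t\le\|u\|_t/20$.
\end{pf}

We now define the estimator. Let $\ell_0$ be the least power of two above $C_0\log R$. Choose a power of two $L\ge\ell_0$ with $2^{K+2}L\le\pi N$. For $t\in G$ and a power of two $\ell\in[\ell_0,L]$, let
$$\mathcal C(t,\ell)=\big\{h\in\mathcal B:\ h\mbox{ has consensus in }Q(t,\ell')\mbox{ for }\ell'=\ell,2\ell,4\ell,\dots,2^KL\big\}.$$
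One \emph{round} transforms a function $g:G\to[-M,M]$ into a function $g^+$. For each $t\in G$, it finds a pair $(h_t,\ell_t)$ that solves
\begin{equation}\label{program}
\min_{\ell}\ \min_{h\in\mathcal C(t,\ell)}\ \Big\{\tfrac1{20}\|h-g\|_t+\sigma e^{2^K\ell}\Big\},
\end{equation}
and it sets $g^+(t)=h_t(t)$. Ties are broken by a fixed rule, and $h_t=0$ if no pair is feasible. The penalty adapts the scale to the local quality of the sample, in the spirit of Lepski's method \cite{Lep}.

Start from $g=0$ and perform $T+1$ rounds. With the polynomials $h_t$ of the last round, define
$$\widehat f(s)=h_t(s),\qquad\mbox{where $t\in G$ is a grid point nearest to }s\in J .$$
The construction uses $N$, $p$, $\sigma$ and the bounds $M,B,\epsilon,A$. It does not otherwise depend on the design density or on the laws of the outliers.

\begin{theorem}\label{upper}
The estimator $\widehat f$ has the following properties.
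\begin{enumerate}
\item[(a)] It is computed by solving at most $CDT(2/p)^{CL^d}$ linear programs, each with $D+1$ unknowns and at most $CD$ constraints.
\item[(b)] Let $x\in I$, and suppose that \eqref{H} holds at all points within distance $C(T^2+L)$ of $x$ in the angular variables. Then for all $y\ge R^C$,
\begin{equation}\label{tail}
\PP\big(|\widehat f(x)-f(x)|>y\sigma\big)\le e^{-c(\log y)^d}+C\min(T^{2d},D)\,e^{-cL^d}.
\end{equation}
\item[(c)] Suppose that \eqref{H} holds on $I$. Then $\|\widehat f-f\|_\infty\le e^{CL}\sigma$ with probability at least $1-CDe^{-cL^d}$. If moreover $d\ge2$, then
$$\sup_{x\in I}\E|\widehat f(x)-f(x)|^2\le R^C\sigma^2+CM^2De^{-cL^d}.$$
\end{enumerate}
\end{theorem}

\begin{pf}
For (a), fix $t$ and $\ell$, and choose $k_Q$ design points in each cube $Q$ that enters the definition of $\mathcal C(t,\ell)$. Minimizing $\|h-g\|_t$ over the $h\in\mathcal B$ that fit the chosen points within $\sigma$ is a linear program of the stated size. We have $\binom{n_Q}{k_Q}\le(2e/p)^{k_Q}$ and $\sum_Qk_Q\le CL^d$. So \eqref{program} requires at most $(2/p)^{CL^d}$ programs, and it is solved $(T+1)\#G$ times.

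We next show that each round is a contraction, up to a local noise term. For $t\in G$, let $\ell(t)$ be the least power of two $\ell\in[\ell_0,L]$ such that $(t,\ell')$ is good for $\ell'=\ell,2\ell,\dots,2^KL$. Let $\ell(t)=\infty$ if there is none. Put
$$\zeta(t)=\min\big(M,\ \sigma e^{2^K\ell(t)}\big)\ge\sigma .$$
This function is the same in all rounds. We claim that in each round,
\begin{equation}\label{round}
|h_t(t)-f(t)|\le\tfrac1{10}\|g-f\|_t+2\zeta(t),\qquad\|h_t-f\|_t\le2\|g-f\|_t+20\,\zeta(t).
\end{equation}
If $\zeta(t)=M$, this holds because $f,h_t\in\mathcal B$. Otherwise $\ell(t)$ is finite and $f\in\mathcal C(t,\ell(t))$. By minimality,
$$\tfrac1{20}\|h_t-g\|_t+\sigma e^{2^K\ell_t}\le\tfrac1{20}\|f-g\|_t+\zeta(t).$$
This gives the second inequality of \eqref{round}. Proposition~\ref{ineq}, at the scale $\max(\ell_t,\ell(t))$, gives
$$|h_t(t)-f(t)|\le\tfrac1{20}\|g-f\|_t+\tfrac1{20}\|h_t-g\|_t+\sigma e^{2^K\ell_t}+\zeta(t),$$
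and the first inequality follows.

Multiply that inequality by $e^{-\sqrt{|s-t|}}$ and take the maximum over $t$. For all $s\in G$, we get
$$\|g^+-f\|_s\le\tfrac1{10}\|g-f\|_s+2\|\zeta\|_s .$$
After $T$ rounds, $\|g-f\|_s\le10^{-T}M+3\|\zeta\|_s\le4\|\zeta\|_s$. In the last round, \eqref{round} therefore gives $\|h_t-f\|_t\le28\|\zeta\|_t$. If $t$ is the grid point used for $x$, Lemma~\ref{grid} yields
\begin{equation}\label{pathwise}
|\widehat f(x)-f(x)|\le60\,\|\zeta\|_t .
\end{equation}

To prove (b), put $v=\log(y/60)$. Since $y\ge R^C$, we may assume $v\ge2^K\ell_0$. If the error exceeds $y\sigma$, then $\zeta(s)>\sigma e^{v+\sqrt{|s-t|}}$ for some $s\in G$. As $\zeta\le M\le\sigma e^T$, such a point satisfies $|s-t|\le T^2$. So Proposition~\ref{good} applies to all the cubes attached to it.

There are at most $C\min(T^{2d},D)$ grid points with $|s-t|\le T^2$, and each has $\PP(\ell(s)=\infty)\le Ce^{-cL^d}$. This accounts for the second term of \eqref{tail}. In the remaining case, $\ell(s)$ is finite and $2^K\ell(s)>v+\sqrt{|s-t|}$. Then $\ell(s)>\ell_0$, and by minimality the pair $(s,\ell(s)/2)$ is not good. Summing Proposition~\ref{good} over the possible scales and points, we bound the probability of this case by
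$$C\sum_{s\in G}\exp\Big(-c\big(v+\sqrt{|s-t|}\big)^d\Big)\le Ce^{-cv^d}.$$
After adjusting the constants, this is the first term of \eqref{tail}.

For (c), let $\mathcal E$ be the event that $\ell(s)\le L$ for all $s\in G$. Its complement has probability at most $CDe^{-cL^d}$. On $\mathcal E$, the uniform bound follows from \eqref{pathwise}. The argument for (b) also gives
$$\PP\big(\mathcal E\cap\{|\widehat f(x)-f(x)|>y\sigma\}\big)\le e^{-c(\log y)^d},\qquad y\ge R^C .$$
For $d\ge2$, the right side is integrable against $y\,dy$. Outside $\mathcal E$, the error is at most $60M$ by \eqref{pathwise}. This proves the moment bound.
\end{pf}

\begin{corollary}\label{cheb}
Let $w=1$, and fix $p>q$, $BM$, $\epsilon\in(0,1)$ and $k\ge1$. Suppose that $(p-q)n\ge(1+\epsilon)D$ and that $N$ is large. There is an estimator, computed from at most $D^{C'}T$ linear programs with $O(D)$ unknowns and constraints, such that
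\begin{gather*}
\PP\big(|\widehat f(x)-f(x)|>y\sigma\big)\le e^{-c'(\log y)^d}+D^{-k}\qquad(x\in I,\ y\ge C'),\\
\PP\Big(\|\widehat f-f\|_\infty>\sigma\,e^{C'(\log D)^{1/d}}\Big)\le D^{-k},
\end{gather*}
and, if $d\ge2$,
$$\E\|\widehat f-f\|_{L^2(\nu)}^2\le C'\sigma^2+M^2D^{-k}.$$
The positive constants $C',c'$ depend only on $d$, $\Omega$ and the fixed parameters.
\end{corollary}

\begin{pf}
Keep the first $\lceil(1+\epsilon)D/(p-q)\rceil$ observations. Then \eqref{H} holds on $I$ with $A=3p/(p-q)$. Apply Theorem~\ref{upper}, with $L$ the least power of two above a large multiple of $(\log D)^{1/d}$.
\end{pf}

\begin{remark}\label{rem:general}
{\rm For a general $f$ with $\|f\|_\infty\le M$, apply the results to its best uniform approximation from $\HH_N$. This replaces $M$ by $2M$, and $\sigma$ by $\sigma+E_N(f)$, where $E_N(f)=\inf_{h\in\HH_N}\|f-h\|_\infty$. Suppose next that the inlier errors are i.i.d., independent of the design, labels and diffuse responses, with second moment $s^2$. Regard those larger than $\sigma=s/\sqrt\delta$ as malicious, and relabel further inliers at random so that each is relabeled with probability exactly $\delta$. The model then holds with parameters $p(1-\delta)$ and $q+p\delta$. Since $\delta$ can be any small constant, the threshold is unchanged.}
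\end{remark}

\begin{remark}
{\rm The estimator is piecewise polynomial. Projecting it onto $\HH_N$ in $L^2(\nu)$ does not increase its $L_2$ error. Replacing it by its best uniform approximation on $G$ from $\HH_N$ multiplies its uniform error by at most $4$, by Lemma~\ref{grid}.}
\end{remark}

\section{Lower bounds for arbitrary estimators}

In this section an estimator is any measurable, possibly randomized, function of the data. An \emph{instance} consists of a function $f\in\HH_N$ with $\|f\|_\infty\le M$, admissible diffuse laws and an adversary. The next theorem shows that the constant $1$ in \eqref{H} is sharp. Its proof combines the usual symmetric confusion of two candidates with the van Trees argument \cite{GL}.

\begin{theorem}\label{lower}
Let $U\subset I$ be a fixed box with non-empty interior, and let $0<\epsilon<1$. There are $c>0$ and $N_0$, depending only on $d,\Omega,U,\epsilon$, with the following property. Suppose that $N\ge N_0$, that $(p-q)\lambda\le1-\epsilon$ on $U$, and that $\sigma\ge Me^{-cN}$. Then for every estimator $\widetilde f$, there is an instance for which
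$$\E\,\nu\big\{x\in U:\ |\widetilde f(x)-f(x)|\ge cM\big\}\ge c .$$
In particular, $\E\|\widetilde f-f\|^2_{L^2(\nu)}\ge c^3M^2$. If $U=I$, the same holds for every $\sigma\ge0$.
\end{theorem}

\begin{pf}
\emph{Step 1: a large space of perturbations.} Cut $J$ into $m^d$ equal cubes, with $m$ fixed so that one of them lies in $U$. Replace $U$ by that cube. If $U=I$, take $m=1$. For a small $\eta>0$, let $\HH'\subset\HH_N$ be the subspace with frequencies in $(1-\eta)\Omega$. Let $V$ consist of the $u\in\HH'$ with $\pmb c_Q(u)=0$ for all the cubes $Q\ne U$. By Lemma~\ref{local},
\begin{equation}\label{outside}
|u|\le e^{-b\pi N/m}\|u\|_\infty\quad\mbox{outside }U,\qquad u\in V .
\end{equation}
By the same lemma and \eqref{density},
$$\dim V\ge\big((1-\eta)^d-(1+\eta/\varrho)(1-\nu(U))-o(1)\big)D .$$
Fix $\eta$ so that $\dim V\ge(1-\epsilon/2)\nu(U)D$ for large $N$.

Give the observations independent types $0$, $+$, $-$ and diffuse, with probabilities $p-q$, $q$, $q$ and $1-p-q$. Let $V_0$ be the space of $u\in V$ that vanish at all design points of type $0$ in $U$. The expected number of these points is at most $(1-\epsilon)\nu(U)D$, so
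\begin{equation}\label{dim}
\E\dim V_0\ge\epsilon\,\nu(U)D/2 .
\end{equation}

\emph{Step 2: a prior on bounded polynomials.} Let $\Gamma$ be the lattice $(\frac\pi2\mathbb Z)^d$ modulo $2\pi N$. It has $(4N)^d$ points. Choose a smooth real function $\beta$, even in each variable, supported in $\Omega$ and equal to $1$ on $(1-\eta)\Omega$. Put
$$\psi(t)=(4N)^{-d}\sum_{k\in\mathbb Z^d}\beta(k/N)e^{ik\cdot t/N}.$$
By Poisson summation, $\sum_{s\in\Gamma}|\psi(t-s)|\le C_1$, uniformly in $t$ and $N$. For $z\in\R^\Gamma$, let $f_z$ be the average of $(M/C_1)\sum_sz_s\psi(t-s)$ over the $2^d$ changes of sign of the coordinates of $t$. Then $f_z\in\HH_N$ and $\|f_z\|_\infty\le M|z|$. If $u\in\HH'$ and $v=u|_\Gamma$, discrete orthogonality gives
\begin{equation}\label{reproduce}
f_v=(M/C_1)\,u,\qquad|v|_2^2=(4N)^d\|u\|_{L^2(\nu)}^2 .
\end{equation}

Independently of the design and the types, draw $z$ with density $\Pi(z)=\prod_s\cos^2(\pi z_s/2)$ on $[-1,1]^\Gamma$. Let $E=\{u|_\Gamma:u\in V_0\}$. Let $\widetilde z$ be a conditionally independent copy of $z$, given the design, the types and the projection of $z$ onto $E^\perp$. By \eqref{reproduce}, $f_z-f_{\widetilde z}\in V_0$.

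\emph{Step 3: the two functions are far apart.} Condition on the design and the types. Let $\mathcal K$ be the reproducing kernel of $V_0$ in $L^2(\nu)$. Fix $x$, and let $\bar f$ be the conditional mean of $f_z(x)$ given the projection of $z$ onto $E^\perp$. It is constant along each direction $v\in E$. The density $\Pi$, extended by zero, is of class $C^1$. Integration by parts gives
$$f_v(x)=-\int\big(f_z(x)-\bar f\big)\,v\cdot\nabla\Pi(z)\,dz .$$
The coordinates of $\nabla\log\Pi(z)$ are independent and centered, with variance $\pi^2$. By the Cauchy--Schwarz inequality, $f_v(x)^2\le\pi^2|v|_2^2\,\E(f_z(x)-\bar f)^2$. Taking $v=\mathcal K(\cdot,x)|_\Gamma$ and using \eqref{reproduce}, we obtain
$$\E\big(f_z(x)-f_{\widetilde z}(x)\big)^2=2\,\E\big(f_z(x)-\bar f\big)^2\ge\frac{2M^2\mathcal K(x,x)}{\pi^2C_1^2(4N)^d}.$$
Integrate in $x$ and remove the conditioning. Since $\int\mathcal K(x,x)\,d\nu=\dim V_0$, \eqref{dim} gives $\E\|f_z-f_{\widetilde z}\|^2_{L^2(\nu)}\ge c_1M^2$. The difference is bounded by $2M$, and it is exponentially small outside $U$ by \eqref{outside}. Hence, for some $c>0$,
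\begin{equation}\label{far}
\E\,\nu\big\{x\in U:\ |f_z(x)-f_{\widetilde z}(x)|\ge2cM\big\}\ge2c .
\end{equation}

\emph{Step 4: the data do not separate them.} Let $Y_i$ be $f_z(X_i)$ for type $+$, $f_{\widetilde z}(X_i)$ for type $-$, and the mean of these two numbers for type $0$. Draw the diffuse responses independently from a fixed admissible law. Given $z$, this is an instance with $f=f_z$, in which the types $0$ and $+$ are the inliers and the type $-$ is malicious. Indeed, the inlier errors vanish in $U$ and are at most $Me^{-b\pi N/m}$ elsewhere. We take $c\le b\pi/m$.

Exchanging $z$ with $\widetilde z$, and at the same time $+$ with $-$, preserves the joint law and leaves the data unchanged. So $(\widetilde f,f_z)$ and $(\widetilde f,f_{\widetilde z})$ have the same law. At each point counted in \eqref{far}, $\widetilde f$ differs by at least $cM$ from one of the two functions. The asserted bound therefore holds on average over $z$, and hence for some fixed $z$.
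\end{pf}

Above the threshold, the shape of the tail in \eqref{tail} is forced by gaps in the design.

\begin{proposition}\label{hole}
Suppose that $n\ge D$, $\sigma>0$ and $p\lambda\le A$ on $I$. Let $x\in I$, and let $y\ge e$ satisfy $2^{d+1}y\sigma\le M$ and $\log y\le cN$. For every estimator $\widetilde f$, there is an instance with
$$\PP\big(|\widetilde f(x)-f(x)|>y\sigma\big)\ge e^{-C(\log y)^d}.$$
Here $c$ and $C$ depend only on $d,\Omega,A$.
\end{proposition}

\begin{pf}
Choose $\kappa>0$ with $[-\kappa,\kappa]^d\subset\Omega$. Put $k=\lceil\log(2^{d+1}y)\rceil$ and $m=\lceil\kappa N/k\rceil$. With $t$ the angular position of $x$, let
$$F(v)=\Big(\frac{\sin(mv/2N)}{m\sin(v/2N)}\Big)^{2k},\qquad u(s)=\prod_{j=1}^d\big(F(s_j-t_j)+F(s_j+t_j)\big).$$
Since $k(m-1)\le\kappa N$, we have $u\in\HH_N$. Moreover $0\le u\le2^d$, $u(t)\ge1$, and $u(s)\le2^de^{-2k}$ for $s\in J$ with $|s-t|\ge e\pi k/\kappa$. The two functions $\pm2y\sigma u$ are therefore bounded by $M$ everywhere, and by $\sigma$ at such points $s$.

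Each observation is an inlier with $|t_i-t|<e\pi k/\kappa$ with probability at most $Ck^d/n\le1/2$. So with probability at least $e^{-2Ck^d}$, there is no such inlier. On this event, for either function, the adversary can set all non-diffuse responses to zero. With a common diffuse law, the data are then the same in the two instances, and the error is at least $2y\sigma$ in one of them.
\end{pf}

\section{Examples}

\noindent{\bf Example 1:} {\it Beta designs.} Let $d=1$ and $\Omega=[-1,1]$. As in \cite{BK}, let the design have Lebesgue density $\gamma_{\alpha,\beta}^{-1}(1-x)^\alpha(1+x)^\beta$, where $\gamma_{\alpha,\beta}$ is the normalizing constant. Fix $p>q$ and $BM$. Suppose that $n/N\to\theta\in(0,\infty)$ and $\log(M/\sigma)=o(\sqrt N)$, and take $L$ of order $\log N$, with a large constant. By Theorem~\ref{upper}, the error is of order $\sigma$ in probability at every interior point where
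$$(p-q)\,\theta\,\pi\,(1-x)^{\alpha+1/2}(1+x)^{\beta+1/2}>\gamma_{\alpha,\beta}.$$
By Theorem~\ref{lower}, recovery fails on every interval where the opposite strict inequality holds. For the uniform design with $\pi(p-q)\theta>2$, the region of stable recovery is
$$|x|<\Big(1-\frac4{\pi^2(p-q)^2\theta^2}\Big)^{1/2}.$$
Since $\int w\,d\nu=1$, the Chebyshev design is the only Beta design for which every $\theta>1/(p-q)$ gives recovery on the whole interval.\\

\noindent{\bf Example 2:} {\it Overwhelming random outliers.} Let $w=1$, $q=0$ and $n=\lceil(1+\epsilon)D/p\rceil$. Then \eqref{H} holds with $A=3$, so the constants of Theorem~\ref{upper} do not depend on $p$, which may tend to zero. Suppose that $\log R=o(N)$, and take $L$ of order $\log R+(\log D)^{1/d}$, with a large constant. With probability tending to one, the uniform error is at most
$$\Delta=\sigma R^Ce^{C(\log D)^{1/d}}.$$
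For fixed $BM$, the number of linear programs per round is polynomial in $n$ if $p$ is fixed, and quasi-polynomial in $n$ in general.

Now keep the observations with $|Y_i-\widehat f(X_i)|\le\sigma+\Delta$. When the uniform bound holds, all inliers are kept, and a diffuse point can be kept only if $|Y_i-f(X_i)|\le3\Delta$. The probability that such a diffuse point exists is at most $6nB\Delta$. Thus, if $nB\Delta\to0$, the set of inliers is identified exactly with probability tending to one. The least squares estimator of \cite{BK} can then be run on all the clean data and on nothing else.\\

\noindent{\bf Example 3:} {\it Analytic functions.} Let $d=1$ and $w=1$, fix $p>q$ and $B$, and let the inliers be exact. Let $f$ be real on $I$, and analytic and bounded by $1$ in the Bernstein ellipse with parameter $r>1$. Then $E_N(f)\le2r^{-N}/(r-1)$. Apply Corollary~\ref{cheb} and Remark~\ref{rem:general} with $N=\lfloor(1-\epsilon/2)(p-q)n\rfloor$. For every fixed $\epsilon\in(0,1)$, polynomially many linear programs give
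$$\|\widehat f-f\|_\infty\le r^{-(1-\epsilon)(p-q)n}$$
with probability tending to one.

Conversely, by Bernstein's growth inequality, this class contains every polynomial of degree $N$ that is bounded by $r^{-N}$ on $I$. Apply Theorem~\ref{lower} with $U=I$, $\sigma=0$, $M=r^{-N}$ and $N=\lceil(1+\epsilon/2)(p-q)n\rceil$. For large $n$, every estimator has, on some instance, an error larger than $r^{-(1+\epsilon)(p-q)n}$ with probability bounded away from zero. The optimal exponential rate of convergence in the presence of outliers is therefore exactly $(p-q)\log r$ per observation.

\end{document}
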